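\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\title{The Number of Distinct Votes Needed\\ to Manipulate Schulze Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coalition that can make its candidate a Schulze winner, or the unique
Schulze winner, can do so with all of its members casting the same vote.
We determine how far this extends to other ways of handling ties, for $m$
candidates and unweighted voters who cast strict rankings. Suppose that
$m\ge4$ and that ties are broken by a fixed order in which the coalition's
candidate is neither first nor last. Then $m-1$ distinct votes always
suffice, and they are sometimes necessary. If instead the tied winners are
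promoted to a Schulze runoff on the same votes, the number needed in the
worst case is $\Theta(m^2\log m)$. Up to a constant factor, no voting
system based on pairwise margins can require more. In both lower bounds,
no two members of a successful coalition can vote alike.
\end{abstract}

\section{Preliminaries}

\subsection{Schulze Voting}

Schulze voting~\cite{Sch11} is a Condorcet system that has been adopted by
Debian, the Wikimedia Foundation, and many other organizations. The known
algorithms for manipulating it give every member of the coalition the same
vote. They assume that ties go either always for the coalition or always
against it. We study what happens under two other standard treatments of
ties.

An election has a set $C$ of $m$ candidates and a list of unweighted
votes, each a strict linear order on $C$. The \emph{margin} $w(x,y)$ is the
number of votes ranking $x$ above $y$ minus the number ranking $y$ above
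$x$. All margins of an election have the same parity. We regard them as
edge weights of the complete directed graph on $C$.

We say that $x$ \emph{reaches} $y$ \emph{at level} $\theta$ if some path
from $x$ to $y$ has all its margins at least $\theta$. For $x\ne y$, the
largest such level is $S(x,y)$. Candidate $y$ \emph{defeats} $x$ \emph{at
level} $\theta$ if $y$ reaches $x$ at that level and $x$ does not reach $y$
at that level. The \emph{winners} are the candidates who are not defeated
at any level. Equivalently, $x$ is a winner if $S(x,y)\ge S(y,x)$ for all
$y\ne x$. When we use these terms for a subset $A\subseteq C$, all paths
must stay in $A$.

We use three standard facts.
\begin{itemize}
\item There is always a winner~\cite{Sch11}.
\item A candidate $p$ is the unique winner if and only if $S(p,x)>S(x,p)$
for all $x\ne p$ (see \cite{PX12} and \cite[Proposition~1]{MK20}).
\item Every antisymmetric assignment of even integers to the edges is the
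margin function of some list of votes~\cite{McG53}.
\end{itemize}
The following is immediate from the definitions.

\begin{observation}\label{obs}
If $x$ reaches every candidate at level $\theta$ and no edge into $x$ has
margin above $\theta$, then $x$ is a winner. If the edges with margin above
$\theta$ form an acyclic graph, then no candidate entered by one of them is
a winner.
\end{observation}

\subsection{Tie Handling}

We consider the following goals for a coalition that supports a
candidate~$p$.

\begin{description}
\item[Nonunique winner] $p$ is a winner.
\item[Unique winner] $p$ is the only winner.
\item[Fixed order] A priority order on $C$ is given, and $p$ is the first
winner in that order. This is also called lexicographic tie-breaking. It
is the nonunique-winner model when $p$ is first in the order, and the
unique-winner model when $p$ is last.
\item[Runoff] The winners are promoted to a second Schulze election, which
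uses the original votes restricted to them. The goal is for $p$ to be a
winner of the second election or, in a variant, its unique winner.
\end{description}

The runoff model is the same-system runoff without revoting of
Fitzsimmons, Hemaspaandra, and Hemaspaandra~\cite{FHH13}; see
also~\cite{NW13}. It is also the simplest of the two-stage elections that
arise in control by partition of candidates~\cite{MS12}: the partition is
$(C,\emptyset)$ and ties promote.

\subsection{Manipulation}

\begin{description}
\item[Given] A candidate set $C$, the votes of the nonmanipulators, a
number $k\ge1$ of manipulators, and a candidate $p\in C$.
\item[Question] Can $k$ votes be added so that the goal for $p$ is met?
\end{description}

A \emph{manipulation} is a list of $k$ votes. It is \emph{successful} if it
meets the goal, and an instance is \emph{positive} if it has a successful
manipulation. A positive instance \emph{needs} $s$ distinct votes if $s$ is
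the least number of distinct votes in a successful manipulation. We want
the maximum of this number over positive instances with $m$ candidates.

We write $w_0$ for the margins of the nonmanipulators and call these the
\emph{base margins}. In our constructions, pairs that are not mentioned
have base margin $0$. Given a manipulation, let $c(x,y)$ be the number of
manipulators who \emph{oppose} the edge $(x,y)$, that is, who rank $y$
above $x$. Put $c(x,x)=0$. Then
\begin{equation}\label{eq:c}
w(x,y)=w_0(x,y)+k-2c(x,y)\quad(x\neq y),
\qquad c(x,z)\le c(x,y)+c(y,z).
\end{equation}

\subsubsection{Example Election}

Take three manipulators and the priority order $x_1,p,x_2,x_3$. The table
shows the base margins and the results of two manipulations. In the first,
everyone votes $p>x_1>x_2>x_3$. In the second, the votes are
$p>x_1>x_2>x_3$, $p>x_2>x_3>x_1$, and $p>x_3>x_1>x_2$.

\begin{center}
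\begin{tabular}{l|cccccc|l}
 & $(p,x_1)$ & $(x_2,p)$ & $(x_3,p)$ & $(x_1,x_2)$ & $(x_2,x_3)$ &
 $(x_3,x_1)$ & Winners\\ \hline
Base   & 12 & 18 & 18 & 14 & 14 & 16 & \\
First  & 15 & 15 & 15 & 17 & 17 & 13 & $p,x_1$\\
Second & 15 & 15 & 15 & 15 & 15 & 17 & $p,x_2,x_3$
\end{tabular}
\end{center}

The first manipulation loses the tie-break to $x_1$. The second succeeds
because $x_3$ defeats $x_1$. We will see that three distinct votes are
necessary here.

\section{Results}

Parkes and Xia~\cite{PX12} gave a polynomial-time manipulation algorithm
for a single manipulator. Menton and Singh~\cite{MS12} and Gaspers et
al.~\cite[Theorem~1]{GKNW13} showed that every positive instance in the
nonunique-winner model has a successful manipulation with one distinct
vote.

Menton and Singh also proposed that this property depends on the handling
of ties. They sketched a unique-winner instance in which two manipulators
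would have to disagree so that a third candidate could knock out a rival
of $p$. No such instance exists: M\"uller and
Kosub~\cite[Section~3.2]{MK20} proved that one distinct vote suffices in
the unique-winner model too. A unique winner defeats every rival itself,
so it has no use for a third candidate's help.

We show that the effect Menton and Singh described does occur in the other
two models, and we determine its size. We know of no earlier bounds for
these models beyond the $O(m^2\log m)$ upper bound that follows, for any
system based on margins, from the work of Eisenbrand and
Shmonin~\cite{ES06}. We prove the following.

\begin{itemize}
\item For $m\ge2$, any manipulation that makes $p$ a winner can be replaced
by one with at most $m-1$ distinct votes that keeps $p$ a winner and
creates no new winners.
\item Under fixed-order tie-breaking with $m\ge4$, the bound $m-1$ is
attained for every position of $p$ other than first and last.
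\item With a runoff, $\Theta(m^2\log m)$ distinct votes are needed in the
worst case.
\end{itemize}

Table~\ref{tab} compares the models.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|l|}
\hline
Tie handling & Distinct votes & Source\\ \hline\hline
Nonunique winner ($p$ first) & $1$ & \cite{MS12,GKNW13}\\ \hline
Unique winner ($p$ last) & $1$ & \cite{MK20}\\ \hline
Fixed order, $p$ in any other position & $\boldsymbol{m-1}$ &
Theorem~\ref{thm:fixed}\\ \hline
Runoff, either variant & $\boldsymbol{\Theta(m^2\log m)}$ &
Theorem~\ref{thm:runoff}\\ \hline
\end{tabular}
\caption{\label{tab}Worst-case number of distinct votes needed with
$m\ge4$ candidates. New results are in bold.}
\end{table}

\subsection{Fixed-Order Case}

\begin{theorem}\label{thm:fixed}
Let $m\ge4$, and fix a priority order in which $p$ is neither first nor
last. Every positive instance needs at most $m-1$ distinct votes, and some
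positive instance with $m-1$ manipulators needs exactly $m-1$.
\end{theorem}

\subsubsection{Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Let $k=m-1\ge3$. Name the other candidates $x_1,\dots,x_k$ so that $x_1$
precedes $p$ in the priority order, and put $x_0=x_k$. Let $h_i=1$ if $x_i$
precedes $p$, and $h_i=0$ otherwise. Thus $h_1=1$ and some $h_i$ is $0$.
The base margins are as follows.
\begin{itemize}
\item $w_0(p,x_1)=4k$.
\item $w_0(x_i,p)=6k$ for $2\le i\le k$.
\item $w_0(x_{i-1},x_i)=4k+2+2h_i$ for $1\le i\le k$. We call these the
\emph{cycle edges}.
\end{itemize}
After any manipulation, only the listed edges can have margin at least
$5k$. Writing $c_i=c(x_{i-1},x_i)$, we have
\[
w(p,x_1)\le5k,\qquad w(x_k,p)\ge5k,\qquad
w(x_{i-1},x_i)=5k+2h_i+2(1-c_i).
\]

To see that the instance is positive, let manipulator $i$ rank $p$ first
and then follow the cycle, starting from $x_i$. Then every $c_i$ is $1$,
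and the listed edges at $p$ all have margin $5k$. The edges with margin
above $5k$ are the cycle edges with $h_i=1$, and they do not make up the
whole cycle. By Observation~\ref{obs}, $p$ is a winner and no candidate
preceding $p$ is.

Now take any successful manipulation. Since $w(x_k,p)\ge5k$, candidate $p$
reaches $x_k$ at level $5k$. The only possible simple path is
$p,x_1,\dots,x_k$. Hence $c_i\le1$ whenever $h_i=0$, and the whole graph is
strongly connected at level $5k$. If $h_i=1$, then $x_i$ is not a winner,
so by Observation~\ref{obs} some edge into $x_i$ has margin above $5k$.
This can only be its cycle edge, so again $c_i\le1$.

Every linear order opposes at least one cycle edge. Two equal votes would
therefore give $c_i\ge2$ for some $i$. So all $k$ votes are distinct.
\end{proof}

\subsubsection{Upper Bound}

The upper bound in Theorem~\ref{thm:fixed} follows at once from a statement
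that does not mention the priority order.

\begin{theorem}\label{thm:compress}
Let $m\ge2$. Suppose a manipulation produces the winner set $W$, and let
$p\in W$. Then some manipulation with at most $m-1$ distinct votes produces
a winner set $W'$ with $p\in W'\subseteq W$.
\end{theorem}

This also shows that $m-1$ distinct votes suffice to maximize the chance of
electing $p$ when ties are broken uniformly at random.

Throughout the proof, $w$ and $c$ refer to the given manipulation. We first
describe how winners decompose. Let $A\subseteq C$ have at least two
members, and let $\theta$ be the largest level at which $A$ is strongly
connected under $w$. Call an edge \emph{open} if its margin is at least
$\theta$, and \emph{heavy} if its margin exceeds $\theta$. Since $\theta$
is itself a margin, heavy edges have margin at least $\theta+2$. A
\emph{source} of $A$ is a strongly connected component of the heavy edges
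in $A$ that no heavy edge enters from the rest of $A$. Every source is a
proper subset of $A$.

\begin{lemma}\label{lem:source}
Under $w$, the winners of $A$ are exactly the winners of its sources.
\end{lemma}

\begin{proof}
A candidate in no source is reached from some source along heavy edges and
has no heavy path back, so it is defeated. Now let $x$ lie in a source $L$.
Nobody in $A$ is defeated at a level at most $\theta$. At higher levels,
every path ending in $L$ lies in $L$. Hence $x$ is defeated in $A$ if and
only if it is defeated in $L$.
\end{proof}

The new votes will come from rounding a potential at every possible offset,
a standard device in cut packing. A \emph{layout} of $A$ consists of a
linear order $\lhd$ on $A$ and integer \emph{heights} $\varphi(x)$. It
defines $k$ votes on $A$. For $t=0,\dots,k-1$, vote $t$ ranks the
candidates by decreasing value of
\[
\left\lfloor\frac{\varphi(x)+t}{k}\right\rfloor ,
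\]
and among equal values it prefers the candidate who is earlier in $\lhd$.
We write $w'$ for the margins produced by these votes together with the
nonmanipulators.

Let $x\lhd y$. Vote $t$ ranks $y$ above $x$ exactly when the interval
$(\varphi(x)+t,\varphi(y)+t]$ contains a multiple of $k$. Therefore
\[
w'(x,y)=w_0(x,y)+k-2\min\{k,\max\{0,\varphi(y)-\varphi(x)\}\}.
\]
In particular, adding a constant to all heights changes no margin.
Comparing with~\eqref{eq:c} gives the following rules for $x\lhd y$.
\begin{itemize}
\item[(L1)] If $\varphi(y)\le\varphi(x)+c(x,y)$, then $w'(x,y)\ge w(x,y)$
and $w'(y,x)\le w(y,x)$.
\item[(L2)] If $\varphi(y)\ge\varphi(x)+c(x,y)$, then $w'(x,y)\le w(x,y)$
and $w'(y,x)\ge w(y,x)$.
\item[(L3)] Raising $\varphi(y)$ by one lowers $w'(x,y)$ by $0$ or $2$.
\end{itemize}

The next lemma is the main step. Its candidate $e$ need not be a winner.

\begin{lemma}\label{lem:main}
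Let $A$ be strongly connected at level $\theta$ under $w$, and let
$e\in A$. Then $A$ has a layout such that
\begin{itemize}
\item[(a)] $\varphi(e)=0$, and $\varphi(x)\ge c(e,x)$ for all $x\in A$;
\item[(b)] under $w'$, candidate $e$ reaches all of $A$ at level $\theta$;
\item[(c)] every member of $A$ that is not a winner of $A$ under $w$ is
defeated in $A$ under $w'$ at some level above $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $|A|$, the case $|A|=1$ being trivial. Increasing
$\theta$ only strengthens the claim, so take $\theta$ as large as possible.
We speak of $w$-open, $w'$-open, $w$-heavy, and $w'$-heavy edges, always
relative to this $\theta$. Sources are always those under $w$. For each
candidate $x$ in no source, choose a \emph{parent} $\pi(x)$ so that
$(\pi(x),x)$ is $w$-heavy and repeatedly taking parents leads to a source.

We build the layout by exploring from $e$. On meeting a candidate outside
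the sources, we raise a set containing its parent, which keeps the parent
edge heavy. On meeting a source, we raise the source just enough that no
heavy edge enters it from the explored part.

\medskip\noindent\emph{State.}
We maintain a set $P$ of \emph{placed} candidates with a layout, and a
subset $X\subseteq P$ of \emph{finished} candidates. The set
$N=A\setminus P$ is partitioned into an ordered list of classes
$N_1,N_2,\dots$, from which empty classes are discarded. Each $y\in N$ has
an integer \emph{floor} $f(y)$, which never decreases. To place $y$ is to
append it to the end of $\lhd$ with a height of at least $f(y)$.

For $x\in P$ and $y\in N$, we let $w'(x,y)$ mean the margin that would
result from placing $y$ now at its floor. By (L3), the margin of an edge
out of a placed candidate never increases later.

The construction runs in rounds. The following hold after each round.
\begin{itemize}
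\item[(I1)] Let $u\in N_i$ and $v\in N_j$. If $i\le j$, then
$f(v)\le f(u)+c(u,v)$. If $i>j$, then $(u,v)$ is not $w$-open.
\item[(I2)] If a nonempty set $U\subseteq N$ is entered by no $w$-open edge
from $N\setminus U$, then it is entered by a $w'$-open edge from $P$.
\item[(I3)] Every member of $P$ is reached from $e$ along $w'$-open edges
in $P$.
\item[(I4)] No $w'$-heavy edge goes from $X$ to $A\setminus X$.
\item[(I5)] Every source is contained in $X$ or in $N$.
\item[(I6)] No member of $N$ has its parent in $P$.
\end{itemize}
Initially $P=X=\emptyset$, $N_1=A$, and $f(x)=c(e,x)$. All the invariants
but (I2) hold at this point, (I1) by the triangle inequality
in~\eqref{eq:c}.

\medskip\noindent\emph{A round.}
While $N\ne\emptyset$, choose a strongly connected component $K$ of the
$w$-open edges in $N_1$ that no $w$-open edge enters from
$N_1\setminus K$. By (I1), none enters it from $N\setminus K$. By (I2), we
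can choose $g\in K$ that is entered by a $w'$-open edge from $P$. In the
first round, where $K=A$, we take $g=e$ instead.

\smallskip\noindent\emph{Case 1: $g$ is in no source.}
Reset $f(x)$ to $f(g)+c(g,x)$ for every $x\in K$, and split off $K$ as a
new first class. By (I1) no floor decreases, and $f(g)$ is unchanged.
Invariant (I1) still holds: within $K$ by the triangle inequality, for
edges leaving $K$ because only floors in $K$ rose, and for edges entering
$K$ because none is $w$-open. Place $g$ at its floor.

\smallskip\noindent\emph{Case 2: $g$ is in a source $L$.}
By (I5) we have $L\subseteq N$. Since $L$ is strongly connected along
$w$-open edges, $L\subseteq K$. Let $\delta\ge0$ be the least integer such
that no edge from $P$ to $L$ would be $w'$-heavy if each $x\in L$ were
placed at height $f(x)+\delta$. It exists by (L2), because no $w$-heavy
edge enters $L$.

At these heights some $e'\in L$ is entered by a $w'$-open edge from $P$. If
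$\delta=0$, take $e'=g$. If $\delta>0$, some edge has margin at least
$\theta+2$ for the shift $\delta-1$, and by (L3) it is still open for the
shift $\delta$. In the first round we instead have $\delta=0$ and take
$e'=e$.

Apply the induction hypothesis to $L$, $\theta$, and $e'$. Add
$f(e')+\delta$ to the resulting heights, and append this layout of $L$ to
the current one. By (a) and (I1), every $x\in L$ has
\[
\varphi(x)\ge f(e')+\delta+c(e',x)\ge f(x)+\delta,
\]
with equality for $x=e'$. So the edge into $e'$ is $w'$-open, and no
$w'$-heavy edge enters $L$ from a candidate placed in an earlier round.

Add $L$ to $X$. Then, as long as a $w'$-heavy edge goes from $X$ to some
$y\notin X$, \emph{absorb} $y$: place it at its floor if it is still
unplaced, and add it to $X$.

\smallskip\noindent\emph{End of the round, in both cases.}
As long as some unplaced candidate has a placed parent, place that
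candidate at its floor.

\medskip\noindent\emph{The invariants are preserved.}
Within a round, floors change only before the first placement. So (I1) and
(L1) give the following.
\begin{itemize}
\item[($*$)] Suppose $u$ is placed in this round, $v$ is unplaced at that
moment, and $(u,v)$ is $w$-open. Then $w'(u,v)\ge w(u,v)$ for the rest of
the round, provided that $v$ stays unplaced or is placed at its floor.
\end{itemize}

Removing candidates from $N$ preserves (I1), and the last step of the round
ensures (I6). A candidate placed in that last step has a parent placed in
the same round, by (I6) for the previous round. Its parent edge is
therefore $w'$-heavy by ($*$). Invariant (I3) follows from this, from the
choice of $g$ or $e'$, from (b) for $L$, and from the rule for absorption.

Invariant (I4) is restored by absorption in Case~2, and it otherwise
persists because margins out of placed candidates never increase. For (I5),
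a member of a source other than $L$ can be placed only by absorption. When
one is absorbed, ($*$) shows that its whole source is absorbed.

For (I2), let $U$ satisfy its hypothesis after the round. If a $w$-open
edge enters $U$ from a candidate placed in this round, that edge is
$w'$-open by ($*$). Otherwise $U$ satisfied the hypothesis before the
round. Then $U\cap K=\emptyset$, because $K$ is strongly connected and
contains $g\notin U$. So this is not the first round, the floors in $U$ are
unchanged, and the edge given by (I2) before the round is still $w'$-open.

\medskip\noindent\emph{The final layout.}
Every round places a candidate, so we end with $P=A$. Property (a) holds
because $e$ is placed at height $0$ and floors never decrease. Property (b)
is (I3).

We claim that $X=A$. By (I5), every source is in $X$. Let $x$ be in no
source. If $x$ was placed by absorption, it is in $X$. If it was placed in
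the last step of a round, we saw that $(\pi(x),x)$ is $w'$-heavy. Otherwise
$x$ was the candidate $g$ of Case~1. Its parent was then unplaced by (I6),
and hence in $K$. So the parent was placed after $x$, at a height of at
least $\varphi(x)+c(x,\pi(x))$, and $(\pi(x),x)$ is $w'$-heavy by (L2).
Induction along the parent edges, using (I4), now gives $X=A$.

For (c), let $x$ be a candidate that is not a winner of $A$ under $w$. It
joined $X$ in a round of Case~2, with some source $L$. Let $X^-$ and $X^+$
be the finished sets before and after that round. In the final layout no
$w'$-heavy edge leaves $X^-$ or $X^+$, and every member of
$X^+\setminus X^-$ is reached from $L$ along $w'$-heavy edges.

Moreover, no $w'$-heavy edge goes from $y\in X^+\setminus L$ to $z\in L$.
We have shown this when $y$ was placed in an earlier round. Otherwise $y$
was placed after $z$ in this round, at its floor. Since $z$ was in $N_1$,
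invariant (I1) gives
\[
\varphi(y)=f(y)\le f(z)+c(z,y)\le\varphi(z)+c(z,y),
\]
and (L1) gives $w'(y,z)\le w(y,z)\le\theta$.

Thus a $w'$-heavy path that starts in $X^+$ and ends in $L$ lies entirely
in $L$. If $x\notin L$, it follows that a member of $L$ defeats $x$ at
level $\theta+2$. If $x\in L$, then by Lemma~\ref{lem:source} it is not a
winner of $L$ under $w$. By (c) for $L$, it is defeated in $L$ under $w'$
at a level above $\theta$. No path at that level can leave $L$ and return,
so this is also a defeat in $A$.
\end{proof}

We now make sure that $p$ remains a winner.

\begin{lemma}\label{lem:top}
Let $A$ be strongly connected at level $\theta$ under $w$, and let $p$ be a
winner of $A$ under $w$. Then $A$ has a layout in which every vote ranks
$p$ first, $p$ is a winner of $A$ under $w'$, and properties (b) and (c) of
Lemma~\ref{lem:main} hold with $e=p$.
\end{lemma}

\begin{proof}
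Again we use induction on $|A|$, assume $|A|\ge2$, and take $\theta$ as
large as possible. By Lemma~\ref{lem:source}, $p$ is a winner of some
source $L$. Take the layout of $L$ given by induction. Take also the layout
of $A$ given by Lemma~\ref{lem:main} for $e=p$, and call its margins $w_1$.

Our layout is the layout of $L$, followed in $\lhd$ by the second layout
restricted to $A\setminus L$. We shift the heights in $L$ above all the
others, so that every vote ranks $L$ above $A\setminus L$, with $p$ first.
Its margins $w'$ agree with $w_1$ on $A\setminus L$. Edges leaving $L$ have
$w'\ge w_1$, and edges entering $L$ have $w'\le w\le\theta$.

By induction, $p$ reaches all of $L$ at level $\theta$. For $x\notin L$,
take a $w_1$-path from $p$ to $x$ at level $\theta$. The part starting at
its last member of $L$ is also a $w'$-path at that level. This proves (b),
and so $p$ is not defeated at any level up to $\theta$.

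At levels above $\theta$ no edge enters $L$. At those levels, a member of
$L$ is therefore defeated in $A$ exactly when it is defeated in $L$. So $p$
is a winner, and by Lemma~\ref{lem:source} property (c) holds for the
members of $L$.

Finally, let $x\notin L$ be a candidate that is not a winner under $w$.
Under $w_1$, some $y$ defeats $x$ at a level $\mu>\theta$. Fix a $w_1$-path
from $y$ to $x$ at that level. If it meets $L$, then its last member of $L$
defeats $x$ at level $\mu$ under $w'$. If it avoids $L$, it is also a
$w'$-path at level $\mu$. Every $w'$-path from $x$ at level $\mu$ avoids
$L$ and so is a $w_1$-path at that level. Hence $y$ still defeats $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Apply Lemma~\ref{lem:top} with $A=C$ and with $\theta$ the least margin.
The resulting votes give $p\in W'\subseteq W$, and it remains to count
them. The definition of vote $t$ makes sense for every integer $t$ and has
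period $k$. Since $p$ is always first, votes $t-1$ and $t$ are equal unless
$k$ divides $\varphi(x)+t$ for some $x\ne p$. So the cyclic sequence of $k$
votes changes in at most $m-1$ places, and it contains at most $m-1$
distinct votes.
\end{proof}

\subsection{Runoff Case}

In a runoff it can matter that other candidates stay in the winner set, so
Theorem~\ref{thm:compress} no longer helps.

\begin{theorem}\label{thm:runoff}
In either variant of the runoff model, every positive instance needs
$O(m^2\log m)$ distinct votes. For every sufficiently large $m$, there is a
positive instance with $\Omega(m^2\log m)$ manipulators in which no
successful manipulation contains two equal votes.
\end{theorem}

\subsubsection{Upper Bound}

This is the exchange argument of Eisenbrand and Shmonin~\cite{ES06}, which
we include for completeness. It applies to every voting system whose
outcome depends only on the margins.

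\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:runoff}]
Take a successful manipulation with the least number $s$ of distinct votes,
and let $d=\binom m2$. For each subset of these $s$ votes, record its size
and its $d$ pairwise counts. If $2^s>(s+1)^{d+1}$, two different subsets
have the same record. After we remove their common part, they are disjoint
and nonempty and still have the same record.

Replace one copy of each vote in the first subset by one copy of each vote
in the second, and repeat until some vote disappears. This preserves $k$
and all margins, which contradicts the choice of $s$. So
$2^s\le(s+1)^{d+1}$, and $s=O(d\log d)$.
\end{proof}

\subsubsection{Lower Bound}

We first show that a runoff can force the coalition to produce an exact
table of pairwise counts. We then find a table that can only be produced
by distinct votes.

Write $[n]=\{1,\dots,n\}$. A \emph{realization} of a table
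$u:[n]\times[n]\to\{0,\dots,k\}$ is a list of $k$ linear orders on
$\{a_1,\dots,a_n,b_1,\dots,b_n\}$ in which, for all $i$ and $j$, exactly
$u(i,j)$ orders rank $a_i$ above $b_j$.

\begin{lemma}\label{lem:table}
Suppose $u$ has a realization, and let $m\ge6n+4$. In either variant of the
runoff model, there is a positive instance with $m$ candidates and $k$
manipulators in which every successful manipulation restricts to a
realization of $u$.
\end{lemma}

\begin{proof}
The candidates are as follows.
\begin{itemize}
\item The $3n+2$ \emph{finalists}
$p,q,a_1,a_1',\dots,a_n,a_n',b_1,\dots,b_n$.
\item A \emph{helper} $h_x$ for each finalist $x$. We write $z$ for
$h_{b_n}$.
\item $m-6n-4$ \emph{dummies}.
\end{itemize}
The \emph{ring} is the directed cycle that visits the finalists in the
order listed, with $h_x$ inserted directly after each $x$. Its last edge is
$(z,p)$.

Let $\varepsilon=0$ if $p$ need only be a winner of the runoff, and
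$\varepsilon=2$ if $p$ must be its unique winner. The base margins are as
follows, for all $i,j\in[n]$.
\begin{itemize}
\item $w_0(x,h_x)=30k$ for each finalist $x\notin\{a_1,\dots,a_n\}$, and
$w_0(z,p)=26k$. Every other ring edge has base margin $24k$.
\item The edges from $z$ to each $h_{a_i}$ and to each dummy have base
margin $30k$.
\item $w_0(p,q)=w_0(q,a_i')=20k$ and $w_0(a_i',p)=16k$.
\item $w_0(p,b_j)=10k+\varepsilon$ and $w_0(b_j,a_i')=10k+2u(i,j)$.
\item $w_0(p,a_i)=4k+\varepsilon$ and $w_0(a_i,b_j)=6k-2u(i,j)$.
\end{itemize}
Let $\nu(x,y)$ be the number of manipulators who rank $x$ above $y$. Then
\begin{equation}\label{eq:table}
\begin{aligned}
w(a_i,b_j)&=5k+2\bigl(\nu(a_i,b_j)-u(i,j)\bigr)\in[3k,7k],\\
w(b_j,a_i')&=11k+2\bigl(u(i,j)-\nu(a_i',b_j)\bigr)\in[9k,13k].
\end{aligned}
\end{equation}

Call the ring \emph{tight} if $(z,p)$ and all edges of base margin $24k$
have margin exactly $25k$. In that case every finalist reaches everyone at
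level $25k$. The edges with margin above $25k$ are those of base margin
$30k$. They form an acyclic graph and enter exactly the helpers and
dummies. By Observation~\ref{obs}, a tight ring promotes exactly the
finalists.

Consider a successful manipulation. Since $p$ is promoted and
$w(z,p)\ge25k$, candidate $p$ reaches $z$ at level $25k$. Only ring edges
and edges out of $z$ can have such a margin, so the path follows the ring.
Hence no manipulator opposes an edge of base margin $24k$. It follows that
$S(p,z)=25k$, so $w(z,p)=25k$ and the ring is tight. It also follows that
every manipulator ranks $a_i>h_{a_i}>a_i'$.

Now consider the runoff among the finalists. Every edge into $a_i$ has
margin at most $5k+\varepsilon$, and every edge into $b_j$ has margin at
most $11k+\varepsilon$. These numbers bound $S(p,a_i)$ and $S(p,b_j)$. The
path $a_i,b_j,a_i',p$ shows that $S(a_i,p)\ge w(a_i,b_j)$ and
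$S(b_j,p)\ge w(b_j,a_i')$. Since $p$ wins,
\[
w(a_i,b_j)\le5k+\varepsilon,\qquad w(b_j,a_i')\le11k+\varepsilon,
\]
and both inequalities are strict when $\varepsilon=2$. In either
variant,~\eqref{eq:table} gives
\[
\nu(a_i,b_j)\le u(i,j)\le\nu(a_i',b_j).
\]
Every manipulator ranks $a_i$ above $a_i'$, so
$\nu(a_i',b_j)\le\nu(a_i,b_j)$. Equality holds throughout, and the
manipulation restricts to a realization of $u$.

To see that the instance is positive, take a realization. In each order,
replace $a_i$ by the block $a_i>h_{a_i}>a_i'$. Put $p$ first, then the
remaining helpers and the dummies, then $q$, and then this order. The ring
is tight, so the finalists are promoted. In the runoff:
\begin{itemize}
\item $w(p,a_i)=5k+\varepsilon$, and no edge out of $a_i$ has margin above
$5k$.
\item $w(p,b_j)=11k+\varepsilon$, and no edge out of $b_j$ has margin above
$11k$.
\item $p$ reaches $q$ and every $a_i'$ at level $19k$, and no edge into $p$
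has margin above $17k$.
\end{itemize}
So $p$ is a winner, and it is the unique winner when $\varepsilon=2$.
\end{proof}

Next we use a table to prescribe intersection sizes. The encoding is
closely related to Maksimenko's embedding of Boolean quadric polytopes in
linear ordering polytopes~\cite{Mak17}. A \emph{copy} of a list
$R_1,\dots,R_n$ of subsets of $[k]$ is a list $T_1,\dots,T_n$ of subsets of
$[k]$ with $|T_i\cap T_j|=|R_i\cap R_j|$ for all $i$ and $j$, including
$i=j$.

\begin{lemma}\label{lem:sets}
Let the list $R_1,\dots,R_n\subseteq[k]$ contain the complement of each of
its members. Put $u(i,j)=|R_i\cap R_j|$ for $i\le j$, and $u(i,j)=0$ for
$i>j$. Then $u$ has a realization. In every realization, the sets
\[
T_i=\{t\in[k]:\text{order $t$ ranks $a_i$ above $b_i$}\}
\]
form a copy of the list.
\end{lemma}

\begin{proof}
For $t\in[k]$, let $i_1<\dots<i_s$ be the indices $i$ with $t\in R_i$. Let
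order $t$ rank
\[
a_{i_1}>b_{i_1}>\dots>a_{i_s}>b_{i_s},
\]
with the other $b_j$ above this block and the other $a_j$ below it. It
ranks $a_i$ above $b_j$ exactly when $t\in R_i\cap R_j$ and $i\le j$. So
these orders realize $u$.

In any realization, $|T_i|=u(i,i)=|R_i|$. For $i<j$, every order ranks
$b_i$ above $a_j$, so each order in $T_i\cap T_j$ ranks
$a_i>b_i>a_j>b_j$. Hence $|T_i\cap T_j|\le|R_i\cap R_j|$ for all $i$ and
$j$. If $R_{i^*}$ is the complement of $R_i$, it follows that $T_{i^*}$ is
the complement of $T_i$. Therefore
\[
|T_i\cap T_j|+|T_{i^*}\cap T_j|=|T_j|=|R_j|
=|R_i\cap R_j|+|R_{i^*}\cap R_j|,
\]
and all the inequalities are equalities.
\end{proof}

The logarithmic factor comes from coin weighing. The next lemma is a case
of the probabilistic argument of Erd\H{o}s and R\'enyi~\cite{ER63}, as
developed for vectors of bounded sum by Grebinski and
Kucherov~\cite{GK00}. Knop, Pilipczuk, and Wrochna~\cite{KPW20} used such
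families in a similar way, to compress the constraints of integer programs.

\begin{lemma}\label{lem:coins}
Let $r$ be sufficiently large and $\ell=\lfloor r\log_2r/16\rfloor$. There
are sets $D_1,\dots,D_r\subseteq[\ell]$ such that the all-ones vector is
the only nonnegative integer vector $y$ with
$\sum_{\gamma\in[\ell]}y_\gamma=\ell$ and
$\sum_{\gamma\in D_j}y_\gamma=|D_j|$ for all $j$.
\end{lemma}

\begin{proof}
Choose the sets independently and uniformly at random. Any other
nonnegative integer vector $y$ with sum $\ell$ has some number $s\ge1$ of
zero entries. Condition on the part of $D_j$ outside these entries. The
equation for $D_j$ then prescribes how many of them lie in $D_j$, so it
holds with probability at most
\[
2^{-s}\binom{s}{\lfloor s/2\rfloor}\le\min\{1/2,\,s^{-1/2}\}.
\]
At most $\ell^{2s}$ vectors have $s$ zeros, since we choose the zeros and
then distribute $s$ extra units. There are at most $4^\ell$ vectors in all.
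Treating $s\le\sqrt\ell$ and $s>\sqrt\ell$ separately, the probability of
failure is at most
\[
\sqrt\ell\,\ell^{2\sqrt\ell}\,2^{-r}+4^\ell\ell^{-r/4}.
\]
The first term tends to $0$ because $\sqrt\ell\log\ell=o(r)$. For large $r$
we have $\ell\ge r$ and $4^\ell\le r^{r/8}$, so the second term is at most
$r^{-r/8}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:runoff}]
Let $r=\lfloor\sqrt{(m-4)/36}\rfloor$, and take $\ell$ and $D_1,\dots,D_r$
from Lemma~\ref{lem:coins}. Put $k=r^3\ell=\Theta(m^2\log m)$, and identify
$[k]$ with $[r^2]\times[r]\times[\ell]$. Our list consists of the following
sets and their complements.
\begin{itemize}
\item For $\alpha\in[r^2]$, the set $E_\alpha$ of points with first
coordinate $\alpha$.
\item For $\beta\in[r]$, the set $F_\beta$ of points with second coordinate
$\beta$.
\item For $\gamma\in[\ell]$, the set $G_\gamma$ of points with third
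coordinate $\gamma$.
\item For $\beta,j\in[r]$, the set
$Y_{\beta,j}=F_\beta\cap\bigcup_{\gamma\in D_j}G_\gamma$.
\end{itemize}
For large $r$ the list has $n=2(2r^2+r+\ell)\le6r^2$ members, so
$m\ge6n+4$. Lemmas~\ref{lem:sets} and~\ref{lem:table} give a positive
instance with $m$ candidates and $k$ manipulators. Each successful
manipulation yields a copy of the list, whose sets we mark with primes. Two
manipulators with equal votes belong to exactly the same primed sets.

The sets $E'_\alpha$ are pairwise disjoint and have total size $k$, so they
partition $[k]$. The same holds for the $F'_\beta$ and for the $G'_\gamma$.
The set $Y'_{\beta,j}$ is disjoint from $F'_{\beta^*}$ for
$\beta^*\ne\beta$, and from $G'_\gamma$ for $\gamma\notin D_j$. Hence
\[
Y'_{\beta,j}\subseteq F'_\beta\cap\bigcup_{\gamma\in D_j}G'_\gamma .
\]
The right side has size
$\sum_{\gamma\in D_j}|F_\beta\cap G_\gamma|=|Y_{\beta,j}|=|Y'_{\beta,j}|$,
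so the two sides are equal.

Fix $\alpha$ and $\beta$, and let
$y_\gamma=|E'_\alpha\cap F'_\beta\cap G'_\gamma|$. Then
\[
\sum_{\gamma\in[\ell]}y_\gamma=|E'_\alpha\cap F'_\beta|=\ell,
\qquad
\sum_{\gamma\in D_j}y_\gamma=|E'_\alpha\cap Y'_{\beta,j}|=|D_j|
\quad(j\in[r]).
\]
By Lemma~\ref{lem:coins}, every $y_\gamma$ is $1$. So each manipulator is
the only member of its set $E'_\alpha\cap F'_\beta\cap G'_\gamma$, and no
two of the $k$ votes are equal.
\end{proof}

\end{document}
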